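# Maximal admissibility for dependency pairs with linear higher-order patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static dependency pairs prove termination of a higher-order rewrite system only under a condition on the variables that its rules use. For η-long Miller patterns and a given ranking of the base types, we give a sufficient condition that is decidable in polynomial time and strictly weaker than accessibility. We then show that it is maximal for variables with one occurrence. The projection on any such variable that it rejects yields a non-terminating system without dependency pairs, once we add auxiliary rules that satisfy the condition and use one more base type. Deciding whether a suitable ranking exists is NP-complete.

## 1 Introduction

Let $\mathcal B$ be a finite set of base types, or *sorts*, and let $\mathcal R$ be a set of rules $l\to r$ on simply typed λ-terms. Both sides of a rule are β-normal, η-long and of base type, and $\mathrm{FV}(r)\subseteq\mathrm{FV}(l)$. The left-hand side $l=f\vec l$ is a Miller pattern: its free variables occur in subterms $X\vec y$ with $\vec y$ distinct bound variables. We leave η-expansions implicit. If $X\sigma=\lambda\vec y.s$, then $X\vec y$ becomes $s$ in $l\sigma$, whereas $r\sigma$ is obtained by ordinary substitution. We write $\to$ for $\to_\beta\cup\to_{\mathcal R}$.

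A symbol is *defined* if it heads a left-hand side. The *dependency pairs* of $f\vec l\to r$ are the pairs $(f\vec l,g\vec u)$ where $g$ is defined and $g\vec u$ is a subterm of $r$ of base type. For such a pair, we write $f\vec t\to_{\rm C}(g\vec u)\theta$ if $\vec t\to^*\vec l\sigma$ and $\theta$ agrees with $\sigma$ on $\mathrm{FV}(\vec l)$. This is the *chain relation*.

At first order, termination of chains implies termination [1]. At higher order it does not, as Mendler's example [12] shows: with $\mathsf c:(B\Rightarrow B)\Rightarrow B$, the rule $\mathsf f\,(\mathsf c\,X)\,Z\to XZ$ has no dependency pair but loops. Blanqui [2] therefore requires rules to be *admissible*: the variables of $r$ must belong to the pattern computability closure of $\vec l$.

The method was developed in [8,15], where calls may contain bound variables. The most liberal syntactic condition that we know is the accessibility of Fuhs and Kop [6], which depends on an ordering of the sorts. Kusakari [7] uses a semantic condition. The conditions of [2,6] follow the path from the root to a variable, and fail if this path enters a non-positive argument of a constructor.

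We determine how far admissibility can be weakened. Positivity is not the limit. For instance, with $\mathsf c:(B\Rightarrow B)\Rightarrow B\Rightarrow B$, the rule
$$\mathsf f\,(\lambda y.\,\mathsf c\,(\lambda x.Xx)\,y)\,Z\to XZ\tag{1}$$
is harmless, although it loops if the occurrence of $y$ is replaced by a constant. Thus the answer depends on bound variables in other branches of the pattern. Given a ranking of the sorts, we define *reachable* variables and prove the following.

- If right-hand sides use only reachable variables, then termination of $\to_{\rm C}$ implies termination of $\to$ (Theorem 5).
- If a variable occurs once in a pattern and is not reachable, then the projection on it, with finitely many auxiliary rules, is non-terminating and has no dependency pair (Theorem 10). The auxiliary rules involve one extra sort and use only reachable variables. The pattern may have any shape and any order.
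- Deciding whether some ranking makes all the variables of the right-hand sides reachable is NP-complete (Theorem 11).

Unlike in [2], β-steps and $\mathcal R$-steps may alternate inside one chain step. This is necessary. The rules $\mathsf f\,\mathsf a\to\mathsf f(\mathsf g(\lambda x.x))$ and $\mathsf g\,F\to F\,\mathsf a$ loop, but the loop needs an inner $\mathcal R$-step followed by a β-step.

## 2 Reachable variables

Fix a *ranking* $\mathrm{rk}:\mathcal B\to\{1,2,\dots\}$. We add a sort $o$ of rank $0$ and a constant $\mathsf d$ of each type, none of which occurs in $\mathcal R$. This affects neither the termination of $\to$ nor that of $\to_{\rm C}$, since $o$ can be replaced by another sort and the constants by variables.

Let $\neg T=T\Rightarrow o$. The *ports* of a type $\vec T\Rightarrow B$ are the types $\vec T$, followed by $\neg B$ if $B\ne o$. For $t$ of this type and a list of terms typed by its ports, let $t\cdot(\vec u,k)=k(t\vec u)$, or $t\cdot\vec u=t\vec u$ if $B=o$. This term has type $o$.

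Let $i$ be the greatest rank in $T=\vec T\Rightarrow B$. The *degree* $\deg T$ is $0$ if $i=0$. Otherwise it is:

- $(i,+)$ if the sorts of rank $i$ occur only positively in $T$;
- $(i,-)$ if they occur only negatively;
- $(i,n+1)$ in the remaining case, where $n$ is the greatest integer such that some $T_j$ has degree $(i,n)$, and $n=0$ if there is none.

Degrees are ordered first by rank, with $0$ least, and then by $(i,\pm)<(i,1)<(i,2)<\cdots$. The degrees $(i,+)$ and $(i,-)$ are incomparable. The degree of a term is that of its type. Let
$$\partial(i,\pm)=\{(i,\mp)\},\qquad\partial(i,1)=\{(i,+),(i,-)\},\qquad\partial(i,n+1)=\{(i,n)\}\quad(n\ge1).$$
The first property below follows by cases from the definition, and the others follow from it.

- (D1) If $\deg T=\delta\ne0$, the maximal degrees of the ports of $T$ are the elements of $\partial\delta$.
- (D2) If $\deg T\le\delta\ne0$, each port of $T$ has degree at most some element of $\partial\delta$.
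- (D3) A port of a port of $T$ has degree at most $\deg T$.

The *nodes* of a left-hand side are its occurrences of base-type subterms headed by a symbol or a bound variable. They form a tree with root $\rho$, and $a<b$ means that $a$ is a proper ancestor of $b$. A node with an argument $\lambda\vec y.s$ *binds* $\vec y$.

For $\delta\neq 0$, let $\leadsto_\delta$ be the least relations closed under the rules of Figure 1. Informally, $a\leadsto_\delta b$ says that $a$ can send a value of degree $\delta$ to $b$. Rule (pull) says that $b$ obtains a value from a descendant if it can send there all the inputs of that value.

> **Figure 1. Sending relations**
>
> (bind) $a\leadsto_\delta b$ if $a$ binds the head of $b$.
>
> (child) $a\leadsto_\delta b$ if $b$ is a child of $a$, has sort $B$, and $\delta\le(\mathrm{rk}\,B,-)$.
>
> (pull) $a\leadsto_\delta b$ if $a<b<c$, $a\leadsto_\delta c$, and $b\leadsto_\varepsilon^+c$ for all $\varepsilon\in\partial\delta$.

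**Definition 1 (Reachable variables).** An occurrence $X\vec y$ of sort $B$ has the following *demands* $(m,Q)$:

- for each $y_j$, the node that binds $y_j$, with the type of $y_j$;
- the node just above the occurrence, with the type $\neg B$.

The variable $X$ is *reachable* if it has an occurrence such that $\rho\leadsto^*_{\deg Q}m$ for every demand $(m,Q)$.

The rules for $\delta$ mention only $\delta$ and $\partial\delta$. A demand thus involves linearly many relations, which can be computed by saturation in polynomial time.

In (1), with $\mathrm{rk}\,B=1$, we have $\rho\leadsto_{(1,+)}y$ and $\mathsf c\leadsto_{(1,-)}y$, hence $\rho\leadsto_{(1,+)}\mathsf c$. The demand for $\neg B$ is met by (child), so $X$ is reachable. One order higher, with $y,z:B\Rightarrow B$, the variable $X$ is reachable in the first pattern below but not in the second:
$$\mathsf f\,(\lambda z.\,\mathsf c\,(\lambda y.Xy)\,(\lambda x.\,zx)),\qquad\mathsf f\,(\lambda z.\,\mathsf c\,(\lambda y.Xy)\,(\lambda x.\,\mathsf g\,(z\,\mathsf a)\,x)).$$

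**Lemma 2.** Assume that the path from $\rho$ to $X\vec y$ leaves each symbol-headed node other than $\rho$ through an argument of degree at most $(\mathrm{rk}\,B,+)$, where $B$ is the sort of that node. Then $X$ is reachable.

**Proof.** We show, going down the path, that $\rho\leadsto^*_\delta b$ whenever $\delta\ne0$ is at most the degree of a port of the argument through which the path leaves $b$. This is trivial for $\rho$.

If $b$ is symbol-headed and has sort $B$, then $\delta\le(\mathrm{rk}\,B,-)$ by (D2). Apply the induction hypothesis to the parent and its port $\neg B$, then (child). If $b$ has head $y$, then $\delta\le\deg y$ by (D3). Apply the induction hypothesis to the binder of $y$, then (bind). ∎

Every quasi-ordering on $\mathcal B$ extends to a ranking that preserves its strict part. Hence the variables that are accessible in the sense of [6, Definition 11] are reachable. In (1), $X$ is accessible for no ordering.

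## 3 Termination

We use Tait's method [16], with Mendler's fixpoint interpretation of sorts [12] and a computability closure in the style of [3,4]. The new point is that the closure is used inside the interpretation of sorts.

We extend terms with *tags* $\langle u\mid\vec w\rangle_\nu$, where $\nu\in\mathbb N$. A tag has the type of $u$, and we add the step $\langle u\mid\vec w\rangle_\nu\to u$. Reduction is allowed inside tags. A *hub* is a term of base type of one of two forms:

- $f\vec t$ with $f$ a symbol other than $\mathsf d$. It has *index* $\omega$ and *components* $\vec t$.
- $\langle u\mid\vec w\rangle_\nu\,\vec t$. It has index $\nu$ and components $u,\vec w,\vec t$.

A list of terms is *$B$-negative* if its members have degree at most $(\mathrm{rk}\,B,-)$. Only the empty list is $o$-negative. Figure 2 defines the relations $\Gamma\vdash_\nu t$, for $\nu\le\omega$ and $\Gamma$ a finite set of terms, by simultaneous induction. They are monotone in $\Gamma$ and $\nu$, and stable by substitution.

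> **Figure 2. Closure**
>
> (arg) $\Gamma\vdash_\nu t$ if $t\in\Gamma$ or $t=\mathsf d$.
>
> (app) $\Gamma\vdash_\nu tu$ if $\Gamma\vdash_\nu t,u$.
>
> (red) $\Gamma\vdash_\nu t'$ if $\Gamma\vdash_\nu t$ and $t\to t'$.
>
> (tag) $\Gamma\vdash_\nu\langle u\mid\vec w\rangle_\mu$ if $\mu<\nu$ and $\Gamma\vdash_\nu u,\vec w$.
>
> (ext) $\Gamma\vdash_\nu t$ if $\nu>0$ and $\Gamma,\vec z\vdash_\nu t\cdot\vec z$ for distinct fresh variables $\vec z$.
>
> (hub) $\Gamma\vdash_\nu v$ if $v:o$ and $\Gamma\vdash_\nu t,\vec u$, where $t$ is a hub of sort $B$ with index $\mu$ and components $\vec t$, the list $\vec u$ is $B$-negative, and $\vec t,\vec u\vdash_\mu v$.

A term of type $T\Rightarrow U$ is *computable* if it maps computable terms to computable terms. A term $t$ of sort $B$ is computable if it terminates and every hub $t'$ with $t\to^*t'$ satisfies the following, where $\mu$ is its index and $\vec t$ are its components:

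> (H) if $\vec u$ is $B$-negative and computable, $v:o$ and $\vec t,\vec u\vdash_\mu v$, then $v$ is computable.

For $o$, this is a fixpoint equation for a monotone operator. The other sorts are treated by increasing rank, those of equal rank simultaneously. The operator is again monotone, because these sorts occur only negatively in the types of $\vec u$. So solutions exist, and we fix one.

The usual proofs give the following properties. Computable terms terminate and have computable reducts. Variables and $\mathsf d$ are computable. A base-type term whose one-step reducts are computable is computable, provided that it satisfies (H) if it is a hub. Finally, $\lambda x.t$ is computable if $t[u/x]$ is computable for every computable $u$.

**Lemma 3.**

(a) If $\Gamma\vdash_\nu t$ and $\Gamma\theta$ is computable, then so is $t\theta$.

(b) A hub of index $\nu$ is computable if its components and its one-step reducts are.

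(c) A term $s$ of sort $B\ne o$ is computable if $ks$ is computable for every computable $k:\neg B$.

**Proof.** For each $\nu$, (a) implies (b). In turn, (b) implies that $\langle u\mid\vec w\rangle_\nu$ is computable when $u,\vec w$ are: apply it to computable arguments and use induction on the reductions of the components.

We prove (a) for $\nu=0$ by induction on the derivation. Rules (tag) and (ext) are unavailable, and (arg), (app) and (red) are immediate. For (hub), the induction hypothesis makes $t\theta$ and $\vec u\theta$ computable. By stability, $\vec t\theta,\vec u\theta\vdash_\mu v\theta$, so (H) makes $v\theta$ computable. No induction hypothesis is used on this last premise.

Next we prove (c), which is a bi-orthogonality property [13]. The term $s$ terminates because $\mathsf d\,s$ does. Let $s\to^*s'$ with $s'$ a hub, and let $\vec u,v$ be as in (H) for $s'$. The term $k=\langle\mathsf d\mid\vec u\rangle_0$ is computable, hence so is the hub $ks'$. By (hub), $\mathsf d,\vec u,s'\vdash_0v$. Thus $v$ is computable by (H) for $ks'$.

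Finally, (a) for $\nu>0$ follows by induction on $\nu$ and then on the derivation. For (tag), use the smaller index. For (ext), extend $\theta$ to $\vec z$ by arbitrary computable terms and use (c). ∎

**Lemma 4.** If $X$ is reachable in $f\vec l$ and $\vec l\sigma$ is computable, then $X\sigma$ is computable.

**Proof.** Let $s_b$ be the subterm of $(f\vec l)\sigma$ at node $b$, and let $|b|$ be the height of $b$ in the tree of nodes.

A *run* to $b$ chooses, for each $a<b$, a list $Z_a$ of variables and a term $u_y$ for each $y$ that $a$ binds above $b$. Let $\theta$ map each such $y$ to $\langle u_y\mid Z_a\rangle_{|a|}$. Then $s_b\theta$ is a hub of index greater than $|b|$, of sort $B$ say. Let $\Gamma_b$ consist of its components and, if $b$ has a parent $a$, of the $B$-negative members of $Z_a$. We say that $b$ *derives* $t$ if $\Gamma_b\vdash_{|b|+1}t$.

Given a run to $b$, variables $\vec z$ and a node $c\ge b$, we *descend* to $c$ as follows. Add $\vec z$ to $\Gamma_b$. Then, successively for $b\le a<c$, let $Z_a$ list the members of $\vec z$ that $a$ derives, and choose each $u_y$ among $\mathsf d$ and the members of $Z_a$.

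(∗) If $c$ derives a term $v:o$, then so does $b$.

Indeed, let $a'$ be the child of $a$ on the path. The node $a$ derives $s_{a'}\theta$ by applying the relevant component to tags and reducing. So, by (hub), it derives every term of type $o$ that $a'$ derives.

(∗∗) If $a\leadsto_\delta b$, then in every run to $b$, the node $b$ derives each $z\in Z_a$ of degree at most $\delta$.

We use induction on the rules of Figure 1. For (bind) and (child), $z\in\Gamma_b$. For (pull), take fresh variables $\vec z$ typed by the ports of $z$, and descend from $b$ to $c$. By (D2), each $z_j$ has degree at most some $\varepsilon\in\partial\delta$. The induction hypothesis along $b\leadsto^+_\varepsilon c$ shows that $c$ derives $z_j$. Since $a\leadsto_\delta c$, it also derives $z$, hence $z\cdot\vec z$. We conclude by (∗) and (ext).

Now let $X\vec y$ be an occurrence whose demands are met, let $c$ be the node just above it, and let $X\sigma=\lambda\vec y.s$. Descend from $\rho$ to $c$ with fresh variables $\vec z,k$ typed by the ports of $X$. By (∗∗), the binder of $y_j$ derives $z_j$, so we can take $u_{y_j}=z_j$.

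The node $c$ applies its component containing $s$ to the appropriate $z_j$'s and to $\mathsf d$'s, and erases the tags by reduction. It thus derives $s[\vec z/\vec y]$. It also derives $k$, by (∗∗). Hence (∗) gives
$$\vec l\sigma,\vec z,k\vdash_\omega k\,(s[\vec z/\vec y]).$$
By Lemma 3(a,c), $s[\vec u/\vec y]$ is computable for all computable $\vec u$. ∎

**Theorem 5.** Assume that, for some ranking and every rule $l\to r$, each free variable of $r$ is reachable in $l$. If $\to_{\rm C}$ terminates, then $\to$ terminates.

**Proof.** Replacing every tag $\langle u\mid\vec w\rangle_\nu$ by $u$ maps chain steps to chain steps. So $\to_{\rm C}$ terminates on extended terms too.

It suffices to show that $f\vec t$ is computable whenever $\vec t$ is. For undefined $f\ne\mathsf d$, use Lemma 3(b) and induction on the reductions of $\vec t$.

For defined $f$, use induction on $f\vec t$ along $\to_{\rm C}$. By an inner induction along $\to$, we show that $f\vec t'$ is computable whenever $\vec t\to^*\vec t'$. By Lemma 3(b), only the root reducts $r\sigma$, where $\vec t'=\vec l\sigma$, remain to be checked. By Lemma 4, $\sigma$ is computable on $\mathrm{FV}(r)$.

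By structural induction on $r$, its subterms are computable under every extension $\theta$ of $\sigma$ that maps bound variables to computable terms. The only non-standard case is $g\vec u$ with $g$ defined. There, $\vec u\theta$ is computable and $f\vec t\to_{\rm C}(g\vec u)\theta$, so the outer induction hypothesis applies. ∎

## 4 Non-termination without dependency pairs

The *auxiliary rules* are the following, with fresh symbols for each type instance:

- $Y\oplus Z\to Y$ and $Y\oplus Z\to Z$, at every sort, including $o$;
- $\mathsf{out}\,(\mathsf{in}\,F)\,\vec W\to F\vec W$, where $\mathsf{in}:T\Rightarrow B$, $B\ne o$, $T=\vec T\Rightarrow o$ and $\deg T\le(\mathrm{rk}\,B,+)$;
- $\mathsf{ctl}\,(\lambda k.kZ)\to Z$, where $\mathsf{ctl}:\neg\neg B\Rightarrow B$ and $B\neq o$.

The second family projects out of positive constructors. The third uses the rule (app-right) of [2] without its type restriction. To apply Definition 1 to these rules, raise all ranks by one, so that $o$ becomes an ordinary sort. This does not change reachability in patterns over $\mathcal B$. All variables of the auxiliary rules are then reachable, by Lemma 2.

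In this section, $X$ occurs exactly once in a left-hand side $f\vec l$ over $\mathcal B$ and is not reachable. We consider the auxiliary rules and the projection
$$\pi\,\vec l\,\vec W\to X\vec W,\tag{2}$$
with $\pi$ and $\vec W$ fresh. The aim is to store a function inside its own argument type.

We identify terms modulo βη, and write $\twoheadrightarrow$ for zero or more steps in the sense of higher-order rewrite systems (HRSs). This relation is closed under contexts and substitutions [11]. On η-long normal forms, an HRS step is a rule step followed by β-steps. We extend $\oplus$ pointwise to all types, and an empty sum is $\mathsf d$.

Write $V\lhd U$ if there are closed terms $e:V\Rightarrow U$ and $e':U\Rightarrow V$ with $e'(ex)\twoheadrightarrow x$. This transitive relation is a non-deterministic version of the retractions studied in [9,14].

**Lemma 6.** If $\deg V\le\deg U\ne0$, then $V\lhd U$.

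**Proof.** Let $V^\circ=\vec Q\Rightarrow o$, where $\vec Q$ are the ports of $V$. If $V$ ends in $o$, then $V^\circ=V$. Otherwise:

- $V\lhd V^\circ$, by $ex=\lambda\vec zk.k(x\vec z)$ and $e'g=\lambda\vec z.\mathsf{ctl}(g\vec z)$;
- $V^\circ\lhd V$, by $eg=\lambda\vec z.\mathsf{in}(g\vec z)$ and $e'x=\lambda\vec z.\mathsf{out}(x\vec z)$.

If $U$ is a sort, then $V^\circ\lhd U$ by $\mathsf{in}$ and $\mathsf{out}$, and we are done.

Suppose next that each port $Q_j$ of $V$ is a retract, by $e_j,e'_j$, of the port number $\varphi(j)$ of $U$. Then $V^\circ\lhd U^\circ$, and hence $V\lhd U$, by
$$eg=\lambda\vec z.\,g\,(e'_jz_{\varphi(j)})_j,\qquad e'h=\lambda\vec x.\,h\,\Big(\bigoplus_{\varphi(j)=p}e_jx_j\Big)_p .$$
With (D2), this settles the case $U=\neg B$. The general case follows by induction on $U$. Indeed, by (D1) and (D2), the degree of each port of $V$ is at most that of a port of $U$ of non-zero degree, and that port is an argument type of $U$ or has the form $\neg B$. ∎

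**The term to be factored.** Let $(m,Q)$ be a demand of $X$ that is not met, so that $m\ne\rho$. Let $x:\neg Q$ and $w:Q$ be fresh. We define $\sigma$ and a term $E$. The variables other than $X$ are mapped to $\mathsf d$, and:

- if the demand is that of $y_j$, then $X\sigma=\lambda\vec y.\mathsf{in}(xy_j)$ and $E=\mathsf{out}(\pi\,\vec l\sigma\,\mathsf d\cdots w\cdots\mathsf d)$, with $w$ in place $j$;
- if it is that of $\neg B$, then $X\sigma=\lambda\vec y.\mathsf{in}\,x$ and $E=\mathsf{out}(\pi\,\vec l\sigma\,\vec{\mathsf d})\,w$.

In both cases $E\twoheadrightarrow xw$.

For each node $b\ne\rho$ of sort $B$, take a fresh variable $k_b:\neg B$. Working upwards in $E$, replace the subterm $s$ at $b$ by $\mathsf{ctl}(\lambda k_b.t_b)$, where $t_b=k_b\,s$. Call the result $t_\rho$. Then $t_\rho\twoheadrightarrow E$. We regard $k_b$ as bound by the parent of $b$.

In the first case, if $m$ is not the node just above $X\vec y$, we also β-expand. We replace $xy_j$ by a fresh variable $x':o$, which $m$ binds and instantiates by $xy_j$.

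Now, for every node $b$, we have
$$t_b=C_b\,\vec x_b\,\vec A_b,$$
with $C_b$ closed. The list $\vec A_b$ has one term $\lambda\vec y.t_c$ for each child $c$, where $\vec y$ are the variables that $b$ binds above $c$. The list $\vec x_b$ consists of the variables that $b$ *holds*:

- $\rho$ holds $w$;
- any other node $b$ holds $k_b$, and holds its head if this is a variable;
- $m$ holds $x$;
- the node just above $X\vec y$ holds $x'$, if $x'$ was introduced.

We add a formal node $\top<\rho$ that binds $x$, and let $\top\leadsto_\delta b$ mean that $b\leadsto^*_\varepsilon m$ for all $\varepsilon\in\partial\delta$. Rule (pull) remains valid with $a=\top$. By (bind), (child) and this definition:

(L) If $a$ binds a variable $y$ that $b$ holds, then $a\leadsto_\delta b$ for all non-zero $\delta\le\deg y$.

**Levels and clusters.** Let $i$ be the greatest rank in $Q$. From now on, $+$, $-$ and $n$ stand for $(i,+)$, $(i,-)$ and $(i,n)$. A type or term is *positive* if its degree is at most $+$, and *negative* if its degree is at most $-$. Its *level* is $0$ in these two cases, $n$ if its degree is $n$, and $\infty$ otherwise. We have
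$$\mathrm{lev}\,U\le\mathrm{lev}(V\Rightarrow U)\le\max(\mathrm{lev}\,V+1,\mathrm{lev}\,U).\tag{3}$$

We define a directed graph on the nodes other than $\top$. Whenever $a$ binds a variable $y$ that $b$ holds, draw an edge from $a$ to $b$ if $+\le\deg y$, that is, if $y$ is not negative. Draw an edge from $b$ to $a$ if $-\le\deg y$, that is, if $y$ is not positive. Let $G_h$ be the restriction of this graph to the subtree rooted at $h$.

**Lemma 7.** If $G_a$ has a path from $a$ to $b$, then $a\leadsto^*_+b$. If it has a path from $b$ to $a$, then $a\leadsto^*_-b$.

**Proof.** We prove both statements by induction on the length of the path. By symmetry, we treat the first, with $a\ne b$. Let $a'$ be the last proper ancestor of $b$ on the path, and let $c$ be the next node. Edges join comparable nodes, so the rest of the path, from $c$ to $b$, lies in $G_b$. By induction, $a\leadsto^*_+a'$ and $b\leadsto^*_-c$. By (L), $a'\leadsto_+c$. Hence $a'\leadsto_+b$, using (pull) if $c\ne b$. ∎

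The *clusters* of $h$ are the strongly connected components of $G_h$. Since edges join comparable nodes, each cluster has a *top* node, which is an ancestor of all the others. A list of clusters is *sorted* if all edges between different clusters go from left to right.

For a set $S$ of terms, let $[S]$ be the set of the terms $C\vec s$ with $C$ closed and $\vec s$ in $S$. Note that $[[S]]=[S]$. For a sequence $I=(I_1,\dots,I_r)$ of finite sets of terms, let $P_0=N_{r+1}=\emptyset$ and let:

- $P_j$ be the set of positive terms of $[P_{j-1}\cup I_j]$;
- $N_j$ be the set of negative terms of $[I_j\cup N_{j+1}]$;
- $M_j(I)=[P_{j-1}\cup I_j\cup N_{j+1}]$.

The next lemma is an interpolation argument with polarities, in the spirit of [10] and, for λ-terms, of [5].

**Lemma 8.**

(a) The set $M(I)$ of the terms of type $o$ in $M_j(I)$ does not depend on $j$.

(b) No element of $M(I)$ is lost by enlarging a set, inserting a set, merging adjacent sets, moving a positive term to the left, or moving a negative term to the right.

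(c) Let $t\in M(I)$, and let $\vec u$ list the members of $I_j$ of non-zero level. We can replace them by one term $F\vec u$ of level $1$, with $F$ closed, and keep $t\in M(I)$.

**Proof.** (a) Let $t=C\,\vec v^{\,+}\vec u\,\vec v^{\,-}$ have type $o$, with the three lists taken from $P_{j-1}$, $I_j$ and $N_{j+1}$. The term $C\,\vec v^{\,+}\vec u$ is positive, so it belongs to $P_j$. Since $N_{j+1}\subseteq[I_{j+1}\cup N_{j+2}]$, we get $t\in M_{j+1}(I)$. The converse is symmetric.

(b) We have $P_{j-1}\subseteq P_j$ and $N_{j+1}\subseteq N_j$, and enlarging or inserting sets only enlarges these sets. For a merge or a move, compute $M(I)$ at one of the merged sets, or at the set that the term leaves.

(c) Computing at $j$, we have $t=C\vec u\vec v$ with $\vec v$ of level $0$. So $C\vec u$ has level at most $1$. Adding two dummy arguments of types $B$ and $\neg B$, where $\mathrm{rk}\,B=i$, makes the level exactly $1$. ∎

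**Trees.** Inside a cluster, we eliminate bound variables by a bracket abstraction that keeps track of levels.

A *tree* is an expression of non-zero level that is either a variable (a *leaf*), or of the form $C\vec u$ with $C$ closed and $\vec u$ trees. In the second case it is labelled by a node. For a node $a$, consider the branches from the root of $u$ to the leaves bound by $a$, and take the least level on each, both ends included. The greatest of these values is the *capacity* $\kappa_a(u)$. It is $0$ if there is no such leaf.

- A node $b$ *receives* $u$ if $a\leadsto_nb$ for every $a$ and every integer $n$ with $1\le n\le\kappa_a(u)$.
- A tree is *correct* if the label of each of its subtrees $C\vec u$ receives every $u_j$.
- A finite set *fits* a cluster $K$ of $h$ if two conditions hold. First, each member is a variable of level $0$, or a correct tree that has its labels in $K$ and is received by the top of $K$. Second, each free variable of the set is held by a node of $K$ and bound by some $a<h$.

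**Lemma 9.** Let $K_1,\dots,K_r$ be a sorted list of all the clusters of $h$, with $h\in K_p$. There are sets $I_j$ fitting $K_j$ such that all the terms $\vec A_h$ belong to $M_p(I)$.

**Proof.** We use induction on the height of $h$. If $h\ne\rho$, the conclusion also gives fitting sets with $t_h\in M(I)$: add $\vec x_h$ to $I_p$ and use (L). Since unions of fitting sets fit, it is enough to treat one term $\lambda\vec y.t_c$ of $\vec A_h$.

*Step 1: merging clusters.* Each cluster of $c$ is either some $K_j$ with $j\ne p$, or a subset of $K_p$. Call the latter ones *inner*. Sort the clusters of $c$ as in the given list, with the inner ones sorted among themselves and put at the place of $K_p$. By induction, $t_c\in M(I)$ for some sets fitting the clusters of $c$.

Apply Lemma 8(c) to each inner cluster, and label $F\vec u$ by the top of that cluster. This gives a correct tree of level $1$. Merge the sets of the inner clusters, and insert empty sets for the missing $K_j$. We obtain a sequence $I_1,\dots,I_r$ with $t_c\in M(I)$.

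*Step 2: moving variables.* Suppose that some $y\in\vec y$ occurs in $I_j$ with $j>p$. There is no edge from $K_j$ to $h$, so $y$ is positive. It therefore occurs in no tree, and it can be moved to $I_p$. The case $j<p$ is symmetric. Now $\vec y$ occurs only in $I_p$.

*Step 3: abstraction.* We construct a finite set $S$ of correct trees without $\vec y$, received by $h$, such that each tree $F\vec u$ of Step 1 belongs to $[S\cup\vec y]$. No new labels or leaves are introduced.

Call a subtree $u$ *full* if $\kappa_h(u)=\mathrm{lev}\,u$. Enlarging $S$ as needed, we show by induction on $u$ that:

- if $u$ is full, then $u\in[S\cup\vec y]$;
- otherwise $u=u'\vec e$, where the terms $\vec e$ belong to $[S\cup\vec y]$ and have level at most $\kappa_h(u)$, and $u'$ is a correct tree without $\vec y$ such that $\mathrm{lev}\,u'=\mathrm{lev}\,u$ and $\kappa_a(u')\le\kappa_a(u)$ for all $a$.

A leaf in $\vec y$ is full. For any other leaf, take $u'=u$.

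Let $u=Cu_1\cdots u_s$ have label $b$, and let $\kappa=\max_j\kappa_h(u_j)$, with $\kappa=0$ if $s=0$. Then $\kappa_h(u)=\min(\kappa,\mathrm{lev}\,u)$. Let $\vec e$ consist of the full $u_j$ and of the lists obtained for the other $u_j$. Its members have level at most $\kappa$. We can write $u=v\vec e$ with $v=C'\vec u'$, where $C'$ is closed and $\vec u'$ lists the trees $u'_j$ of the non-full $u_j$. With label $b$, the tree $v$ is correct and does not contain $\vec y$.

If $\kappa<\mathrm{lev}\,u$, then $\mathrm{lev}\,v=\mathrm{lev}\,u$ by (3), and we take $u'=v$.

Otherwise $u$ is full, and $\mathrm{lev}\,v\le\kappa+1$ by (3). We put $v$ in $S$, and must check that $h$ receives it. Let $1\le n\le\kappa_a(v)$. Then $a<h<b$, and $a\leadsto_nb$ because $v$ is correct.

- If $n=1$, then $h\leadsto^+_+b$ and $h\leadsto^+_-b$ by Lemma 7, since $b\in K_p$.
- If $n>1$, then $n-1\le\kappa$, so $h\leadsto_{n-1}b$ because $u$ is correct.

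In both cases, (pull) gives $a\leadsto_nh$. This completes the induction on $u$.

If a tree $F\vec u$ is not full, then it does not contain $\vec y$, because its level is $1$. We put it in $S$. The case $n=1$ above shows that $h$ receives it.

Finally, remove $\vec y$ from $I_p$ and replace its trees by $S$. The sets now fit the clusters of $h$, and $t_c\in[P_{p-1}\cup I_p\cup N_{p+1}\cup\vec y]$. As $\vec y$ is not free in the first three sets, $\lambda\vec y.t_c\in M_p(I)$. ∎

**Theorem 10.** Fix a ranking, and let $X$ be a variable that occurs exactly once in $f\vec l$ and is not reachable. Then the rule $\pi\,\vec l\,\vec W\to X\vec W$ and finitely many auxiliary rules form a system without dependency pairs that does not terminate, either for $\to$ or as an HRS.

**Proof.** No right-hand side contains a symbol, so there is no dependency pair. We claim that
$$t_\rho=C\,w\,\vec v,\quad\text{with $C$ closed, }\ \mathrm{FV}(\vec v)\subseteq\{x\}\ \text{ and }\ \deg v_j\le\deg Q.\tag{4}$$
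Apply Lemma 9 to $\rho$. It gives $t_\rho=C'\,w\,\vec v^{\,+}\vec u\,\vec v^{\,-}$, with the three lists taken from $P_{p-1}$, $I_p$ and $N_{p+1}$. Their only free variable is $x$.

*Case $\deg Q=n$.* The terms $\vec v^{\,\pm}$ have degree less than $n$. Since $x$ has level $n+1$, the terms $\vec u$ are trees, and they are received by $\rho$. The demand $(m,Q)$ is not met, so $\top\leadsto_{n+1}\rho$ is false. Hence $\kappa_\top(u_j)\le n$, which means that every leaf $x$ lies in a subtree of level at most $n$. Take for $\vec v$ the maximal such subtrees together with $\vec v^{\,\pm}$.

*Case $\deg Q=+$.* By Lemma 7, there is no path from $\rho$ to $m$. We can therefore choose the sorted list so that the cluster of $m$ comes before that of $\rho$. Only $m$ holds $x$, so $\vec u$ and $\vec v^{\,-}$ are closed. Take $\vec v=\vec v^{\,+}$.

*Case $\deg Q=-$.* This is symmetric, and (4) is proved.

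By Lemma 6, the type of each $v_j$ is a retract of $Q$, by some $e_j,e'_j$. With $\mathsf d:o\Rightarrow o$, let
$$\Delta=\lambda w.\,\mathsf d\,\big(C\,w\,(e'_jw)_j\big),\qquad D=\bigoplus_je_j\,(v_j[\Delta/x]).$$
Since $t_\rho\twoheadrightarrow xw$, we have
$$\Delta D\ \twoheadrightarrow\ \mathsf d\,(t_\rho[\Delta/x,D/w])\ \twoheadrightarrow\ \mathsf d\,(\Delta D).$$
The two ends differ modulo βη, so at least one step is made. The reduction can be repeated forever, and it uses finitely many rules. ∎

Consider any admissibility condition, syntactic or semantic, under which termination of chains implies termination. Assume that it accepts the auxiliary rules, and that it accepts (2) whenever it allows the use of $X$ with $\vec l$. By Theorem 10, in linear patterns over $\mathcal B$ it allows only reachable variables. Reachability satisfies these assumptions. On linear patterns over $\mathcal B$, it is therefore the most liberal such condition.

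## 5 Choosing the ranking

**Theorem 11.** It is NP-complete to decide whether a finite system satisfies the assumption of Theorem 5, even for left-linear systems without dependency pairs.

**Proof.** A ranking can be guessed and checked in polynomial time. For hardness, let $R(U;\vec U;B)$ be the rule
$$\mathsf f\,(\lambda\vec y.\,\mathsf c\,(\lambda x.Xx)\,\vec y)\,Z\to XZ,$$
with fresh symbols $\mathsf f$ and $\mathsf c:(U\Rightarrow B)\Rightarrow\vec U\Rightarrow B$. The variable $Z$ is reachable, and $X$ is reachable iff $\rho\leadsto_{\deg U}\mathsf c$. When $U$ and $\vec U$ are sorts, this means that $\mathrm{rk}\,U<\mathrm{rk}\,B$, or that $\mathrm{rk}\,U\le\mathrm{rk}\,U_j$ for some $j$.

Given a formula in conjunctive normal form, take two sorts $L,T$ and one sort for each literal. We use the following rules.

- $R(L;\,;A)$ for each sort $A\ne L$. It forces $\mathrm{rk}\,L<\mathrm{rk}\,A$.
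- $R(A;T;L)$ for each literal $A$. It forces $\mathrm{rk}\,A\le\mathrm{rk}\,T$.
- $R(T;\vec A;L)$ for each clause $\vec A$. It forces some $A_j$ to have the rank of $T$.
- $R(A\Rightarrow A';\,A\Rightarrow L,A';\,L)$ for each pair of opposite literals $A,A'$.

The last rule expresses exactly $\mathrm{rk}\,A\ne\mathrm{rk}\,A'$. Indeed, let $i$ be the greater of the two ranks. Then $\mathsf c\leadsto_{(i,+)}y_1$ iff $\mathrm{rk}\,A=i$, through the η-expansion of $y_1$, and $\mathsf c\leadsto_{(i,-)}y_2$ iff $\mathrm{rk}\,A'=i$. Neither relation holds with the opposite sign. If the ranks differ, (pull) applies with one of these two nodes. If they are equal, the degree of $A\Rightarrow A'$ is $(i,1)$, and (pull) would need both signs at the same node.

Thus the literals having the rank of $T$ are consistent and meet every clause. Conversely, given a satisfying assignment, give rank $3$ to $T$ and the true literals, rank $2$ to the false ones, and rank $1$ to $L$. ∎

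Two questions remain. Theorem 5 allows variables with several occurrences, but Theorem 10 does not cover them. Also, a condition that rejects some auxiliary rule, for instance because it is meant for confluent systems only, is not bounded by Theorem 10.
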